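\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the universality of GraphDeepONet\\ on random irregular grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator networks are used as surrogate models for time-dependent partial differential equations (PDEs). GraphDeepONet, due to Cho, Lee and Hwang, is such a network for irregular grids. Its universality theorem says that, with random sensors, it approximates finitely many Lipschitz solution operators at once, with probability 1. We give a short proof of this theorem. A single attention head can test whether all samples lie in a given set. These tests are closed under multiplication, so their linear combinations approximate every square-integrable function of the sample set. One such function is the conditional expectation of the solution, which converges to the solution as sensors are added. Besides textbook measure theory, we use only the classical density theorem for networks with one hidden layer. The proof needs neither Lipschitz continuity nor a condition on the covariance operator. It works on every graph, and one sequence of networks serves all numbers of sensors.
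\end{abstract}

\section{Introduction}
A time-dependent PDE defines a family of operators, each sending the initial state to the state at a later time. Operator learning replaces these maps by a trained network. The deep operator network (DeepONet) \citep{lu2021}, which goes back to \citet{chen1995}, does so by pairing coefficients from a branch net with basis functions from a trunk net. Its branch net reads the input at a fixed list of sensors.

To allow irregular and varying sensors, \citet{cho2024} introduced GraphDeepONet. Its branch net evolves node features by message passing and then pools them by attention. Their main theorem (Theorem 3.1 there) states that the model is universal when the sensors are independent and uniform. Their proof makes the graph neural network (GNN) imitate a discretized solution operator, and then follows the errors through the time steps. This calls for estimates on reconstruction from random sensors, estimates on trunk nets, and a representation theorem for GNNs.

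In this paper, we show that the theorem follows from an elementary property of the attention layer. At low temperature, a head computes a minimum over the nodes. For node features $z_i$ and sets $B,B'$,
\begin{equation}\label{eq:key}
\min_i \one_B(z_i)\cdot\min_i \one_{B'}(z_i)=\min_i \one_{B\cap B'}(z_i).
\end{equation}
Thus a product of two such heads is again one head, and the \emph{linear} combinations formed by the trunk net already make up an algebra. Our contributions are the following.
\begin{itemize}
\item We prove the universality theorem from \eqref{eq:key}, the $\pi$--$\lambda$ theorem, the law of large numbers and the finite-dimensional theorem of \citet{hornik1991}. No result on operator networks or GNNs is used.
\item The same proof covers all square-integrable operators, all input measures and all graphs, including the nearest-neighbor graphs on which the model is run.
\item The weights are deterministic and do not depend on the number of sensors. The iterated limit in the theorem therefore holds for a single sequence of networks.
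\end{itemize}

\section{Related work}
\citet{lanthaler2022} extended the theorem of \citet{chen1995} to measurable, square-integrable operators by means of Lusin's theorem. They also proved the encoding and reconstruction estimates on which \citet{cho2024} rely. The closest earlier model is VIDON \citep{prasthofer2022}, which pools random samples with the same kind of attention heads and has a similar universality theorem. Recovering Fourier coefficients by Monte Carlo averages, as we do below, also appears in that work. However, VIDON applies a multilayer perceptron (MLP) after pooling, and the recent architectures of \citet{furuya2026} and \citet{mis2026} also follow their heads by nonlinear maps. GraphDeepONet has no such layer, so these results do not apply to it directly.

Several of our ideas come from elsewhere. The passage from softmax to an extremum is standard; see \citet{kajitsuka2024} and \citet{hu2025} for uses of softmax in universality proofs for transformers. Max pooling detects occupied cells in the analysis of PointNet \citep{qi2017}, again followed by an MLP. Step 2 of Lemma~\ref{lem:decoder} is a finite form of the classical fact that avoidance events determine a simple point process \citep{renyi1967,monch1971}. Lemma~\ref{lem:samples} adapts the consistency argument of \citet{doob1949} for Bayes estimators; see also \citet{miller2018}. We prove both lemmas in full. What we add is the use of \eqref{eq:key} to do without a nonlinear layer after pooling, and the resulting proof for GraphDeepONet.

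\section{Universality of GraphDeepONet for time-dependent PDEs}
\subsection{Problem statement}\label{sec:problem}
Identify $\T^d$ with $[0,1)^d$, and let $H$ be the real Hilbert space $L^2(\T^d)$. The initial state $u$ has law $\mu$, a Borel probability measure on $H$. For $k=1,\dots,K$, the operator $\G^{(k)}$ sends $u$ to the state at time $k\Delta t$. We assume only that $\G^{(k)}\in L^2(\mu;H)$. That is, $\G^{(k)}$ is a Borel map, defined $\mu$-almost everywhere, with
\begin{equation}\label{eq:moment}
\|\G^{(k)}\|_{L^2(\mu)}^2:=\int\|\G^{(k)}(u)\|_H^2\,d\mu(u)<\infty .
\end{equation}

This includes the setting of \citet{cho2024}. There $K=K_{\text{frame}}$, the $\G^{(k)}$ are Lipschitz maps of $H^s(\T^d)\subset H$ into itself, and $\mu$ is carried by their domain $H^s(\T^d)$. Such maps are Borel, since the Fourier coefficients generate the Borel sets of both $H^s(\T^d)$ and $H$. Condition \eqref{eq:moment} is their standing Assumption B.2, and it cannot be omitted (see Appendix~\ref{app:remarks}).

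The model observes $\bar u=(u(\x_i),\x_i)_{i=0}^{N-1}$. To cover every $s\ge0$, let $u(\x)$ be the limit of the averages of $u$ over the balls of radius $1/n$ about $\x$, or $0$ if there is no finite limit. Each average is continuous in $(u,\x)$, so $u(\x)$ is jointly Borel. By Lebesgue's differentiation theorem this is a representative of $u$. It is the continuous representative whenever there is one.

\subsection{The model: GraphDeepONet}\label{sec:model}
We recall the architecture of \citet{cho2024}. The sensors are the nodes of a graph, and $\mathcal N(i)$ is the set of neighbors of node $i$. The maps $\epsilon,\phi,\psi,\omega_{\text{gate}},\omega_{\text{feature}}$ below are MLPs. Their activation $\varrho$ may be any Lipschitz function that is not affine, such as ReLU, tanh, GELU or SiLU. Affine maps count as MLPs; the original proof also takes the encoder to be an identity map.

\paragraph{Encoder $\epsilon$.} Node $i$ starts with the latent vector $\boldsymbol f_i^0=\epsilon(u(\x_i),\x_i)\in\R^{d_{\text{lat}}}$.

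\paragraph{Processor $\phi,\psi$.} One time step starts from $\boldsymbol h_i^0=\boldsymbol f_i^{k}$, performs $M\ge1$ rounds of
\[
\boldsymbol h_i^{m+1}=\psi\Big(\boldsymbol h_i^m,\sum_{j\in\mathcal N(i)}\phi(\boldsymbol h_i^m,\boldsymbol h_j^m,\x_i-\x_j)\Big),
\]
and returns $\boldsymbol f_i^{k+1}=\boldsymbol f_i^k+\boldsymbol h_i^M$.

\paragraph{Decoder $\omega,\boldsymbol\tau$.} The prediction at time $k\Delta t$ is
\begin{equation}\label{eq:model}
\G_{\text{GDON},p}(\bar u,k\Delta t)=\sum_{j=1}^p\nu_j\tau_j,\qquad
\nu_j=\frac{\sum_{i<N}\exp\big(\omega_{\text{gate},j}(\x_i,\boldsymbol f_i^k)/\sqrt{d_{\text{lat}}}\big)\,\omega_{\text{feature},j}(k\Delta t,\boldsymbol f_i^k)}
{\sum_{i<N}\exp\big(\omega_{\text{gate},j}(\x_i,\boldsymbol f_i^k)/\sqrt{d_{\text{lat}}}\big)} .
\end{equation}
We call each $\nu_j$ a \emph{head}. The basis functions $\tau_j$ are the outputs of the trunk net. On a periodic domain the trunk net takes Fourier features of $\x$ as input \citep[Appendix C.6]{cho2024}. One linear layer on these features is enough for us. Our $\tau_j$ thus range over the space $\mathcal T$ of real trigonometric polynomials, and the predictions lie in every $H^s(\T^d)$. Other trunk nets are treated in Appendix~\ref{app:remarks}.

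\subsection{Distinctions between this proof and the original one}
The only earlier proof of the theorem that we know is the original one. Table~\ref{tab:compare} compares the two. That proof splits the error into three terms, splits one of these into four more, and bounds the pieces through Lipschitz constants of the operators and of the encoding and decoding maps. We compare the network with one intermediate object, the conditional expectation of the target. No error passes from one time step to the next.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\medskip
\begin{tabular}{@{}p{0.14\textwidth}p{0.47\textwidth}p{0.31\textwidth}@{}}
\toprule
Part & \citet{cho2024} & This paper\\
\midrule
Sensors & spectral bound for random encoders \citep{lanthaler2022}; Sobolev embedding & law of large numbers; orthogonal projection\\
Processor & representation of equivariant maps by GNNs on the complete graph \citep{fereydounian2022} & a constant map\\
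Time steps & induction with Lipschitz constants & all steps treated at once\\
Attention & approximation of a discrete transform & \eqref{eq:key}, $\pi$--$\lambda$ theorem, sorting\\
Trunk net & reconstruction estimate \citep{lanthaler2022} & completeness of the Fourier basis\\
MLPs & classical density theorem & classical density theorem\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Theoretical analysis of GraphDeepONet}
\begin{theorem}\textbf{(Universality of GraphDeepONet)}\label{thm:main}
Let $\mu$ be a Borel probability measure on $H$, and let $\G^{(1)},\dots,\G^{(K)}\in L^2(\mu;H)$. There are GraphDeepONets $\G_{\mathrm{GDON},p}$, $p\in\mathbb N$, the $p$-th having $p$ basis functions, with the following property. If $\x_0,\x_1,\dots$ are independent and uniform on $\T^d$, then with probability $1$ the inner limit below exists for every $N$, and
\[
\lim_{N\to\infty}\lim_{p\to\infty}\sum_{k=1}^{K}\big\|\G^{(k)}(u)-\G_{\mathrm{GDON},p}(\bar u,k\Delta t)\big\|_{L^2(\mu)}=0 .
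\]
The weights do not depend on $N$, on the sensors, or on the edges of the graph.
\end{theorem}

By Section~\ref{sec:problem}, this contains Theorem 3.1 of \citet{cho2024}. The proof, given in Appendix~\ref{app:proof}, has one step for each limit. As $N\to\infty$, the conditional expectation of the target given $N$ samples tends to the target (Lemma~\ref{lem:samples}). As $p\to\infty$, the networks tend to this conditional expectation (Lemma~\ref{lem:decoder}). To obtain one network for all $k$ and $N$, we draw these two indices at random as well.

\section{Conclusion and discussion}
GraphDeepONet is universal because of its decoder. In our construction the latent dimension is $d+2$, the gate and feature networks have one hidden layer, and the processor only counts time steps. Universality alone therefore does not explain the practical value of message passing.

Like the theorem, our proof is qualitative. The appendix of \citet{cho2024} also displays a rate in $N$ and $p$, which is not part of their theorem and which we do not reprove. By \eqref{eq:best} below, our inner limit is almost surely no larger than the error of any given square-integrable predictor that uses the same samples. We have no bound on the number of heads needed to approach it. It would be interesting to know how far message passing can reduce that number.

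\newpage
\appendix
\section{Notations}
Table~\ref{tab:notation} lists the symbols used in the proof.
\begin{table}[h]
\centering\small
\caption{Notations}\label{tab:notation}
\medskip
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$H$, $\mathcal T$ & $L^2(\T^d)$ and its subspace of trigonometric polynomials\\
$X=(\x_i)_{i\ge0}$ & the sequence of sensors\\
$\kappa$, $L$ & a random time index and a random number of sensors\\
$z_i$ & the latent vector of node $i$ at time $\kappa\Delta t$\\
$Y$, $Y_N$ & the target and its conditional expectation given $N$ samples\\
$\Phi_N$ & the output of a network $\Phi$ on $N$ samples\\
$\|\cdot\|_2$, $|\cdot|_X$ & the root mean square norm, and the error for fixed sensors\\
\bottomrule
\end{tabular}
\end{table}

\section{Details on the universality of GraphDeepONet}\label{app:proof}
Let $u$, $X$, $\kappa$ and $L$ be independent. Here $u$ has law $\mu$, $X=(\x_i)_{i\ge0}$ is the sensor sequence, $\kappa$ is uniform on $\{1,\dots,K\}$, and $\Prob(L=N)=2^{-N}$ for $N\ge1$, so that $\E L=2$. Measurability is understood up to null sets. Put
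\[
Y=\G^{(\kappa)}(u),\qquad z_i=(u(\x_i),\x_i,\kappa)\in\R^{d+2},\qquad
\F_N=\sigma(X,z_0,\dots,z_{N-1}),\qquad Y_N=\E[Y\mid\F_N].
\]
We write $L^2(\F)$ for the Hilbert space of $\F$-measurable, $H$-valued random variables $W$ with $\|W\|_2^2:=\E\|W\|_H^2<\infty$. By \eqref{eq:moment}, $\|Y\|_2<\infty$, and $Y_N$ is the orthogonal projection of $Y$ onto $L^2(\F_N)$. For $W=W(u,\kappa,X)$, the error in Theorem~\ref{thm:main} is measured by the random seminorm
\begin{equation}\label{eq:seminorm}
|W|_X:=\sum_{k=1}^K\|W(\cdot,k,X)\|_{L^2(\mu)},\qquad\text{which satisfies}\quad \E|W|_X\le K\|W\|_2
\end{equation}
by the Cauchy--Schwarz inequality.

We now specify the networks. Take $d_{\text{lat}}=d+2$ and
\[
\epsilon(a,\x)=(a,\x,0),\qquad \phi\equiv0,\qquad \psi\equiv(0,\dots,0,1).
\]
On every graph this gives $\boldsymbol f_i^k=(u(\x_i),\x_i,k)$, so $\boldsymbol f_i^\kappa=z_i$. For $j=1,\dots,p$, choose $\beta_j\in\R$, $\tau_j\in\mathcal T$, and a bounded network $g_j:\R^{d+2}\to\R$ with one hidden layer. Set $\omega_{\text{feature},j}(t,z)=g_j(z)$ and $\omega_{\text{gate},j}(\x,z)=-\sqrt{d+2}\,\beta_jg_j(z)$. By \eqref{eq:model}, this GraphDeepONet $\Phi$ has the following output on $N$ sensors at time $\kappa\Delta t$:
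\begin{equation}\label{eq:net}
\Phi_N=\sum_{j=1}^p a_N(g_j,\beta_j)\,\tau_j,\qquad
a_N(g,\beta):=\frac{\sum_{i<N}e^{-\beta g(z_i)}g(z_i)}{\sum_{i<N}e^{-\beta g(z_i)}} .
\end{equation}

We quote one result on neural networks.

\begin{theorem}[{\citealp[Theorem 1]{hornik1991}}]\label{thm:hornik}
Let $\eta:\R\to\R$ be continuous, bounded and nonconstant, and let $\gamma$ be a finite Borel measure on $\R^n$. The functions $z\mapsto\eta(v\cdot z+b)$, with $v\in\R^n$ and $b\in\R$, span a dense subspace of $L^2(\gamma)$.
\end{theorem}

We apply it to $\eta(t)=\varrho(t+c)-\varrho(t)$, which is bounded because $\varrho$ is Lipschitz. For some $c$ it is nonconstant, since otherwise $\varrho-\varrho(0)$ would be additive and continuous, hence linear. So the bounded $\varrho$-networks with one hidden layer are dense in $L^2(\gamma)$.

The first lemma is a standard form of the $\pi$--$\lambda$ theorem.

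\begin{lemma}\label{lem:pi}
Let $\mathcal P$ be a family of events that contains the sure event and is closed under finite intersections. Then the variables $\one_A\tau$, with $A\in\mathcal P$ and $\tau\in\mathcal T$, span a dense subspace of $L^2(\sigma(\mathcal P))$.
\end{lemma}
\begin{proof}
Let $W\in L^2(\sigma(\mathcal P))$ be orthogonal to all of them, and fix $\tau$. The events $A$ with $\E[\one_A\langle W,\tau\rangle]=0$ form a $\lambda$-system containing $\mathcal P$, and hence $\sigma(\mathcal P)$. Thus $\langle W,\tau\rangle=0$ almost surely. Letting $\tau$ run through the real Fourier basis gives $W=0$.
\end{proof}

\begin{lemma}\label{lem:samples}
Almost surely, $|Y-Y_N|_X\to0$ as $N\to\infty$.
\end{lemma}
\begin{proof}
Let $\tau$ be a real Fourier basis function. The strong law of large numbers for each fixed $u$, followed by Fubini's theorem, gives
\[
\frac1N\sum_{i<N}u(\x_i)\tau(\x_i)\longrightarrow\langle u,\tau\rangle\qquad\text{almost surely.}
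\]
So $u$ is measurable with respect to $\sigma(\bigcup_N\F_N)$. The same holds for $\kappa$, and therefore for $Y$. By Lemma~\ref{lem:pi} with $\mathcal P=\bigcup_N\F_N$, the distance $\|Y-Y_N\|_2$ from $Y$ to $L^2(\F_N)$ tends to $0$.

Next let $W\in L^2(\F_N)$. Since $(\kappa,X)$ is $\F_N$-measurable, $\E[\langle Y-Y_N,Y_N-W\rangle\mid\kappa,X]=0$. Conditioning on $(\kappa,X)$ means integrating over $u$. Hence Pythagoras' theorem in $L^2(\mu;H)$, applied for each value of $\kappa$, gives
\begin{equation}\label{eq:best}
|Y-Y_N|_X\le|Y-W|_X\qquad\text{almost surely.}
\end{equation}
Taking $W=Y_{N-1}$ shows that $|Y-Y_N|_X$ is almost surely nonincreasing in $N$. Its mean tends to $0$ by \eqref{eq:seminorm}, so its limit is $0$ almost surely.
\end{proof}

\begin{lemma}\label{lem:decoder}
For every $\delta>0$ there is a network $\Phi$ of the form \eqref{eq:net} with $\|\Phi_L-Y_L\|_2\le\delta$.
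\end{lemma}
\begin{proof}
As $p$ and the parameters in \eqref{eq:net} vary, the bounded random variables $\Phi_L$ form a vector space. Let $V$ be its closure under $\|\cdot\|_2$. For a Borel set $B\subset\R^{d+2}$, consider the event
\[
C(B)=\{z_i\in B\text{ for all }i<L\},
\]
and let $\mathcal C$ be the $\sigma$-algebra generated by these events. We show that $Y_L\in L^2(\mathcal C)\subset V$.

\emph{Step 1: $L^2(\mathcal C)\subset V$.} Let $g$ be a bounded network with one hidden layer, and let $\tau\in\mathcal T$. We have $|a_L(g,\beta)|\le\sup|g|$, and $a_L(g,\beta)\to\min_{i<L}g(z_i)$ as $\beta\to\infty$. By dominated convergence, $(\min_{i<L}g(z_i))\,\tau\in V$. Now $\one_{C(B)}=\min_{i<L}\one_B(z_i)$. The $z_i$ have a common law $\gamma$ and are independent of $L$, so
\[
\E\Big|\min_{i<L}g(z_i)-\one_{C(B)}\Big|^2\le\E\sum_{i<L}|g(z_i)-\one_B(z_i)|^2=2\,\|g-\one_B\|_{L^2(\gamma)}^2 .
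\]
By Theorem~\ref{thm:hornik}, the right side can be made arbitrarily small. Hence $\one_{C(B)}\tau\in V$. Since $C(B)\cap C(B')=C(B\cap B')$ and $C(\R^{d+2})$ is the sure event, Lemma~\ref{lem:pi} gives $L^2(\mathcal C)\subset V$.

\emph{Step 2: the sorted sample is $\mathcal C$-measurable.} For $z=(a,\x,k)$, let $\ell(z)$ be the first coordinate of $\x$. The numbers $\ell(z_i)$ are almost surely distinct. Let $w_1,\dots,w_L$ be $z_0,\dots,z_{L-1}$ listed by increasing $\ell$. The event $D(B)$ that some $w_r$ lies in $B$ is the complement of $C(B^c)$. So for Borel sets $B_1,\dots,B_N$, the $\sigma$-algebra $\mathcal C$ contains
\begin{equation}\label{eq:sort}
\bigcup_{\substack{q_0<\dots<q_N\\ \text{rational}}}\ \bigcap_{r=1}^N D\big(B_r\cap\{q_{r-1}<\ell<q_r\}\big).
\end{equation}
This is the event that some subsequence of $(w_1,\dots,w_L)$ of length $N$ lies in $B_1\times\dots\times B_N$. When every $B_r$ is $\R^{d+2}$, it equals $\{L\ge N\}$. Thus $\{L=N\}\in\mathcal C$. Intersecting \eqref{eq:sort} with $\{L=N\}$ gives $\{L=N,\ w_1\in B_1,\dots,w_N\in B_N\}\in\mathcal C$, as required.

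\emph{Step 3: $Y_L\in L^2(\mathcal C)$.} The unused sensors $(\x_i)_{i\ge N}$ are independent of $(Y,z_0,\dots,z_{N-1})$. Hence
\[
Y_N=\E[Y\mid z_0,\dots,z_{N-1}]=F_N(z_0,\dots,z_{N-1})
\]
for a Borel map $F_N$. Permuting $z_0,\dots,z_{N-1}$ changes neither their joint law with $Y$ nor the $\sigma$-algebra they generate. So, almost surely, $F_N$ takes the same value on all $N!$ orderings of the sample. Therefore $Y_L=F_L(w_1,\dots,w_L)$, which is $\mathcal C$-measurable by Step 2. Finally, $\|Y_L\|_2^2=\sum_N2^{-N}\|Y_N\|_2^2\le\|Y\|_2^2<\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By Lemma~\ref{lem:decoder}, choose networks $\Phi^r$, $r\ge1$, with $\|\Phi^r_L-Y_L\|_2\le2^{-r}$. Their weights are fixed numbers, and their outputs do not depend on the edges. Adding heads with $g_j=0$ leaves the output unchanged, so we may assume that their numbers of heads $p_r$ strictly increase. For $p_r\le p<p_{r+1}$, let $\G_{\text{GDON},p}$ be $\Phi^r$ padded to $p$ heads. For $p<p_1$, take all $g_j=0$.

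Fix $N$. Since $L$ is independent of $(u,\kappa,X)$ and $\Prob(L=N)=2^{-N}$, we have $\|\Phi^r_N-Y_N\|_2\le2^{N/2}2^{-r}$. By \eqref{eq:seminorm}, $\E\sum_r|\Phi_N^r-Y_N|_X<\infty$. Hence, almost surely, $|\Phi_N^r-Y_N|_X\to0$ as $r\to\infty$, simultaneously for the countably many $N$. On this event the triangle inequality gives
\[
\lim_{p\to\infty}\sum_{k=1}^{K}\big\|\G^{(k)}(u)-\G_{\text{GDON},p}(\bar u,k\Delta t)\big\|_{L^2(\mu)}
=\lim_{r\to\infty}|Y-\Phi_N^r|_X=|Y-Y_N|_X
\]
for every $N$. By Lemma~\ref{lem:samples}, the right side tends to $0$ almost surely.
\end{proof}

\subsection{Remarks on the statement}\label{app:remarks}
These remarks are not used in the proof. They show that the result does not depend on our conventions, and that \eqref{eq:moment} is needed.

\paragraph{Other trunk nets and norms.} In Lemmas~\ref{lem:pi} and \ref{lem:decoder}, $\mathcal T$ may be any dense subspace of $H$. By Theorem~\ref{thm:hornik}, ordinary networks in $\x$ with one hidden layer will do. If $\G^{(k)}\in L^2(\mu;H^s(\T^d))$, the same proof with $H^s(\T^d)$-valued random variables and trigonometric $\tau_j$ gives convergence in the $H^s$ norm.

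\paragraph{Linearly independent basis functions.} The model does not require the $\tau_j$ to be linearly independent, but this can be arranged. Add to them small multiples of distinct Fourier modes that occur in none of them. Since $|\nu_j|\le\sup|g_j|$, the resulting change in $\G_{\text{GDON},p}$ can be kept below $1/p$ for all inputs and all $N$.

\paragraph{Sensors redrawn for each $N$.} The inner limit $e_N=|Y-Y_N|_X$ is a function of $\x_0,\dots,\x_{N-1}$. Given $\delta>0$, choose $n$ with $\Prob(e_n>\delta)\le1/2$. Apply \eqref{eq:best} with $W$ equal to $F_n$ evaluated on each of $\lfloor N/n\rfloor$ disjoint blocks of $n$ samples. This bounds $e_N$ by the minimum of $\lfloor N/n\rfloor$ independent copies of $e_n$, so $\Prob(e_N>\delta)\le2^{-\lfloor N/n\rfloor}$. By the Borel--Cantelli lemma, the theorem holds however the sensor sets for different $N$ are coupled.

\paragraph{Square integrability.} Let $s>0$, and let $\mu$ give each of the two functions $\pm\cos(2\pi n x_{(1)})$, $n\ge1$, a mass proportional to $n^{-1-2s}$. Its covariance operator is diagonal in the Fourier basis, which is bounded. Let $\G^{(1)}(u)$ be the constant function with value $\|u\|_{H^s}$. This operator is Lipschitz on $H^s(\T^d)$, but $\|\G^{(1)}\|_{L^2(\mu)}=\infty$. For fixed sensors, every GraphDeepONet is continuous in the sampled values, which lie in $[-1,1]^N$. Its output is therefore bounded, and its error is infinite. So \eqref{eq:moment} is needed in the original theorem as well as in ours.

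\end{document}
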